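# The Error Floor of Federated Quantization-Aware Training with an Adam Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning for low-precision devices relies on clients that evaluate gradients at rounded weights. Gupta et al. showed that, with an averaging server, this leaves an error floor of $O(L^2D\Delta^2)$ in the squared gradient norm, for $L$-smooth losses, $D$ weights and quantization step $\Delta$. They trained with an Adam server and remarked that their proof extends to such servers. We determine the worst-case floor with an Adam server. For $b$-bit rounding to nearest, exact gradients, full participation, no clipping and vanishing learning rates, it is
$$
L^2D\Delta^2\left(1+\frac{\min\{D,4^b\}}{\rho^2}\right),\qquad \rho=1+\frac{\tau}{L\Delta},
$$
up to factors that depend only on Adam's decay rates. Here $\tau$ is Adam's stabilizer, held fixed in units of the gradient. Adaptivity can therefore raise the floor by a factor of order $D$. The lower bound also holds for Yogi, AMSGrad and sign descent. If the global loss is convex while the client losses need not be, then with two clients and at least two local steps the same law holds with $\rho2^b$ in place of $4^b$.

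## 1 Introduction

In Federated Learning (FL), many devices train one model without pooling their data [14]. These devices often run the model at low precision, so it is natural to prepare for rounding during training. In Quantization-Aware Training (QAT), each client keeps real-valued weights and updates them with gradients evaluated at their rounded values [2].

Gupta et al. [7] combined QAT with Federated Averaging (FedAvg) and introduced a multi-bit variant (MQAT), in which clients use different bit-widths. Their Theorem 3.1 shows that the smallest squared gradient norm along the trajectory reaches a floor of $O(L^2D\Delta^2)$. That theorem concerns a server that applies the averaged update directly, whereas all of their experiments use Adam on the server. Their appendix describes the extension to the adaptive servers of [17] as straightforward, without stating the resulting bound.

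We ask how good such an extension can be. Rounding changes the gradient by at most $L\sqrt D\Delta/2$, so a much larger gradient guarantees descent for FedAvg. An adaptive server moves coordinates with small and large gradients at comparable speeds. Rounding errors on many coordinates with small gradients can then undo the progress made on a few coordinates with large gradients. We show that this can continue forever, using only the errors of ordinary rounding to nearest.

Our contributions are the following, all under full participation. We write
$$
\rho=1+\frac{\tau}{L\Delta},\qquad M=\frac{\min\{D,4^b\}}{\rho^2},\qquad M_{\rm cvx}=\frac{\min\{D,\rho2^b\}}{\rho^2}.
$$

- When $M$ exceeds a large constant, we construct a loss on which a broad class of adaptive servers with small learning rates has $\|\nabla F\|^2=\Omega(ML^2D\Delta^2)$ in **every** round. From the same starting point, FedAvg reaches $L^2D\Delta^2$. The clients are identical and their gradients are exact. The result covers QAT, and MQAT in which a constant fraction of the clients uses the smallest bit-width in each round.
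- We prove the same separation, with $M_{\rm cvx}$ in place of $M$, for a convex quadratic global loss. It uses two non-convex clients and at least two local steps.
- We prove upper bounds for the Adam server, assuming no clipping. With exact gradients they match both lower bounds in $L,\Delta,D,b$ and $\tau$, without logarithmic factors.

## 2 Preliminaries

### 2.1 Quantized local training

The global loss is $F=\frac1S\sum_{s=1}^SF_s$ on $\mathbb R^D$, and it is bounded below. The $b$-bit quantizer with step size $\Delta$ acts coordinatewise by
$$
Q(w)=\Delta\cdot\operatorname{clip}\big(\lfloor w/\Delta\rceil,\,-2^{b-1},\,2^{b-1}-1\big),
$$
with any fixed rule for ties. Its range has width $W=2^b\Delta$. In QAT every client uses $Q$. In MQAT, $b$ denotes the smallest bit-width. A client may then also use full precision, or a width $b'>b$ with step size $\Delta(2^b-1)/(2^{b'}-1)$, as in [7].

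As in the analysis of [7], all clients participate in every round. In round $t\ge1$, client $s$ starts from $w^s_{t,0}=w_t$ and takes $K$ steps
$$
w^s_{t,k+1}=w^s_{t,k}-\eta_c\,g^s_{t,k}.
$$
Here $g^s_{t,k}$ estimates $\nabla F_s$ at the quantization of $w^s_{t,k}$, which we call a *query*. The server receives
$$
g_t=\frac1{SK}\sum_{s,k}g^s_{t,k}.
$$

### 2.2 Server updates

FedAvg sets $w_{t+1}=w_t-\eta_s\eta_cKg_t$.

FedAdam [12, 17] has decay rates $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$, and a stabilizer $\tau>0$. With the probability weights $\alpha^{(i)}_{t,r}=(1-\beta_i)\beta_i^{t-r}/(1-\beta_i^t)$, it computes coordinatewise
$$
m_t=\sum_{r\le t}\alpha^{(1)}_{t,r}g_r,\qquad v_t=\sum_{r\le t}\alpha^{(2)}_{t,r}g_r^2,\qquad w_{t+1}=w_t-\eta_s\frac{m_t}{\tau+\sqrt{v_t}} .
$$
Running Adam on the averaged weight difference with stabilizer $\epsilon_s$ corresponds to $\tau=\epsilon_s/(\eta_cK)$.

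Our lower bounds hold for a larger class. For $\kappa\ge1$, call a server **$(\beta_1,\kappa,\tau)$-adaptive** if $w_{t+1,j}=w_{t,j}-\eta_t\,m_{t,j}/d_{t,j}$, where the positive denominators are chosen in any way subject to
$$
\frac{|m_{t,j}|}{\kappa}\le d_{t,j}\le\kappa\Big(\tau+\max_{r\le t}|g_{r,j}|\Big).\tag{1}
$$
This class contains Adam, Yogi [20], AMSGrad [16] and sign descent with momentum [3] (Lemma A.1).

## 3 The Error Floor of Adaptive Servers

We work under the assumptions of [7], with the quantization range made explicit.

**Assumption 1 (Smoothness).** Each $\nabla F_s$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** The gradient estimates use fresh independent samples, are unbiased, and have variance at most $\sigma_l^2$. The dissimilarity $\frac1S\sum_s\|\nabla F_s-\nabla F\|^2$ is bounded.

**Assumption 3 (No clipping).** Every $w^s_{t,k}$ with $k<K$ lies in the cube $\mathcal I=[-\frac{W+\Delta}2,\frac{W-\Delta}2]^D$, and quantization changes each of its coordinates by at most $\Delta/2$.

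For QAT, the two parts of Assumption 3 are equivalent.

**Lower bounds.** Our first result separates adaptive servers from FedAvg on a single instance.

**Theorem 3.1.** *Fix $\beta_1\in[0,1)$, $\kappa\ge1$ and $p\in(0,1]$. There are $c,C>0$, depending only on these three numbers, such that the following holds for all $L,\Delta,\tau,D,b$ with $M\ge C$.*

*There are an $L$-smooth loss $F$ that attains its minimum and a starting point $w_1$ with the properties below. Let $S,K\ge1$, and let every client hold $F$ and compute exact gradients. In each round, let at least a fraction $p$ of the clients use bit-width $b$, and let the others use larger widths.*

*(i) Every $(\beta_1,\kappa,\tau)$-adaptive server with any schedule $0<\eta_t\le\Delta$ and with $\eta_c(K-1)L\le c/\sqrt M$ satisfies*
$$
\|\nabla F(w_t)\|^2\ge c\,M\,L^2D\Delta^2\qquad\text{for all }t\ge1 .
$$

*(ii) FedAvg with any positive learning rates $\eta_c\le\frac1{10LK}$ and $\eta_s\eta_c\le\frac1{8LK}$ satisfies*
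$$
\limsup_{t\to\infty}\|\nabla F(w_t)\|^2\le L^2D\Delta^2 .
$$

*Assumptions 1–3 hold in both cases.*

The learning rates in (ii) are those of [7, Theorem 3.1]. QAT is the case $p=1$. If MQAT draws the widths independently and uniformly from a set $\mathcal B$, a Chernoff bound gives the hypothesis with $p=1/(2|\mathcal B|)$ for the first $T$ rounds, with probability at least $1-Te^{-S/(8|\mathcal B|)}$. Since rounding changes the gradient by at most $L\sqrt D\Delta/2$, part (i) also holds at the deployed weights $Q(w_t)$, after adjusting $c$ and $C$.

Convexity of the global loss does not remove the separation.

**Theorem 3.2.** *Fix $\beta_1$ and $\kappa$. There are $c,C>0$, depending only on them, such that whenever $M_{\rm cvx}\ge C$ there are two $L$-smooth client losses, whose mean $F$ is a convex quadratic, and a point $w_1$ with the following property. For QAT with exact gradients and any $K\ge2$, all conclusions of Theorem 3.1 hold with $M_{\rm cvx}$ in place of $M$. The condition on $\eta_c$ in (i) becomes $\eta_cKL\le c$.*

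**Idea of the construction.** The loss couples two coordinates $x\in\mathbb R^2$ to many coordinates $z_i\in\mathbb R^2$. The gradient in $x$ is a large multiple of the mean of the $z_i$, plus a restoring term. The gradient in each $z_i$ is only $O(L\Delta)$. We add a ripple that vanishes on the quantization grid but has nonzero slope there. It overrides the small gradients and makes the $z_i$ follow a chosen function of $x$.

Under an adaptive server, the $z_i$ keep up with $x$. The large gradient in $x$ then behaves like a rotating vector field, which confines $x$ to an annulus on which the field has no zero. Under FedAvg, $x$ moves much faster and cancels its own gradient.

**Convergence analysis.** To state the upper bound, put
$$
\varepsilon=L\sqrt D\Delta+\frac{\sigma_l}{\sqrt{SK}},\qquad N=\min\Big\{D,\frac{\varepsilon^2}{\tau^2}\Big\},\qquad \Gamma^2=\sigma_l^2+\max_s\max_{w\in\mathcal I}\|\nabla F_s(w)\|^2 .
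$$

**Theorem 3.3.** *Run FedAdam with QAT or MQAT under Assumptions 1–3. Suppose that*
$$
\eta_c(K-1)L\Gamma\le\varepsilon,\qquad \eta_s\le\min\Big\{W,\frac{\varepsilon\sqrt N}{LD}\Big\},\qquad \eta_sT\ge\max\Big\{5W,\frac{F(w_1)-\inf F}{\varepsilon\sqrt N}\Big\}.
$$
*Then, with $C$ depending only on $\beta_1$ and $\beta_2$,*
$$
\Big(\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|\Big)^2\le C\Big(\varepsilon^2+\min\{N\varepsilon^2,\;NL^2W^2\}\Big).
$$
*If $F$ is convex, the term $LW\varepsilon\sqrt N$ may be included in the minimum.*

The three theorems are proved in the appendix. To combine them, fix $L,\Delta,D,b,\tau,S,K$ and consider FedAdam with QAT and exact gradients. Its *worst-case floor* is
$$
\sup\ \limsup_{\eta_s,\eta_c\to0}\ \inf_{t\ge1}\|\nabla F(w_t)\|^2 .
$$
The supremum is over all losses and starting points that satisfy Assumptions 1–3 for all sufficiently small learning rates.

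**Corollary 3.4.** *The worst-case floor is $\Theta\big(L^2D\Delta^2(1+M)\big)$. For $S=2$ and $K\ge2$, its restriction to convex global losses is $\Theta\big(L^2D\Delta^2(1+M_{\rm cvx})\big)$. The implied constants depend only on $\beta_1$ and $\beta_2$.*

*Proof.* For $\sigma_l=0$ we have $\varepsilon^2=L^2D\Delta^2$ and $N\le4D/\rho^2$. The three terms in the minimum of Theorem 3.3 are then at most $4\varepsilon^2D/\rho^2$, $4\varepsilon^24^b/\rho^2$ and $2\varepsilon^22^b/\rho$. This gives the upper bounds.

Theorems 3.1 and 3.2 give the lower bounds when $M$, respectively $M_{\rm cvx}$, is at least $C$. Otherwise take $F_s(w)=\frac L2\|w\|^2$ and $w_1=\frac\Delta4\mathbf 1$. Since $Q(w_1)=0$, the weights never move, and $\|\nabla F(w_t)\|^2=L^2D\Delta^2/16$. ∎

The corollary has three consequences.

1. If $\tau\le L\Delta$ and $4^b\ge D$, the floor is $\Theta(L^2D^2\Delta^2)$.
2. If $\tau\le L\Delta$ and $4^b\le D$, the floor is $\Theta(L^2DW^2)$. In this regime, adding bits at a fixed range improves the worst case by at most a constant factor in total. The FedAvg bound improves by a factor of four per bit.
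3. FedAdam retains the floor of [7] exactly when $\rho=\Omega(\min\{\sqrt D,2^b\})$. Holding $\epsilon_s$ fixed while $\eta_c\to0$ sends $\tau\to\infty$ and so recovers that floor, but the stabilizer then dominates Adam's denominator.

## 4 Related Work

**Error floors in quantized training.** Li et al. [13] and Hou et al. [8] proved convergence up to an error governed by the step size, and Gupta et al. [7] treated FedAvg. Eamaz [6] studies the long-run behaviour of straight-through SGD. The closest lower bounds we know are those of Xu et al. [19], for a method without real-valued shadow weights. They prove tight floors of $DL^2\Delta^2/4$ in squared Euclidean norm for gradient updates, and of $DL\Delta/2$ in $\ell_1$ norm for sign updates. Their example is a separable quadratic whose gradient has entries of order $L\Delta$, so it does not separate the two update rules. We know of no earlier example in this setting whose floor exceeds the order $L^2D\Delta^2$.

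**Adam with quantized weights.** Chen et al. [4] analyze Adam with $\beta_2$ tending to one and stochastic gradients bounded by $G_{\max}$. In our notation their floor is $O\big(L\sqrt D\Delta\,G_{\max}\sqrt{G_{\max}^2+\tau^2D}/\tau\big)$, which diverges as $\tau\to0$. The floor in Theorem 3.3, for fixed $\beta_2$, stays bounded as $\tau\to0$ and involves no gradient bound. Tang et al. [18] give convergence guarantees under relative, floating-point errors.

**Adaptive methods and proof techniques.** Reddi et al. [16] and Karimireddy et al. [9] gave examples on which Adam and sign descent fail to converge. Those examples use varying or stochastic losses, or non-smoothness. In Theorem 3.1 the loss is fixed and smooth, and for $K=1$ rounding is the only source of gradient error. Our first upper bound follows the $\ell_1$ descent argument for sign methods [3], with rounding treated as a bias as in [1, 7]. The bounds involving $W$ need a further argument (Lemma B.3). Prescribing gradients at query points is a standard lower-bound device [5]. Our rotating field is the normal form of a Hopf bifurcation [11], and the tracking argument is a discrete version of the fast–slow method [10].

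## 5 Discussion

Under the assumptions of [7], the server update changes the order of the quantization floor. Corollary 3.4 gives that order for Adam and identifies the stabilizer needed to restore the FedAvg guarantee.

These are worst-case statements. The hard losses are fitted to the grid, and the constant $C$ in the lower bounds is very large. They limit what can be proved from Assumptions 1–3, but do not predict the accuracy of a particular network at two to eight bits. The instance of Theorem 3.2 has non-convex clients and starts some coordinates exactly on a rounding threshold. The floor when every client is convex remains open. We also do not treat Adagrad or pseudo-quantization noise, and we do not claim that the dependence on $\sigma_l$ in Theorem 3.3 is tight.

## References

[1] A. Ajalloeian, S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

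[2] Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.

[3] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.

[4] C. Chen, L. Shen, H. Huang, W. Liu. Quantized Adam with error feedback. arXiv:2004.14180, 2020.

[5] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[6] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[7] K. Gupta, M. Fournarakis, M. Reisser, C. Louizos, M. Nagel. Quantization robust federated learning for efficient inference on heterogeneous devices. arXiv:2206.10844, 2022.

[8] L. Hou, R. Zhang, J. Kwok. Analysis of quantized models. ICLR, 2019.

[9] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

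[10] H. Khalil. *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[11] Y. Kuznetsov. *Elements of Applied Bifurcation Theory*, 3rd ed. Springer, 2004.

[12] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[13] H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: A deeper understanding. NeurIPS, 2017.

[14] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[17] S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

[18] X. Tang, J. Li, D. Zou. A convergence analysis of adaptive optimizers under floating-point quantization. arXiv:2510.21314, 2025.

[19] S.-A. Xu, H. Li, J. Ma, Y. Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.

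[20] M. Zaheer, S. Reddi, D. Sachan, S. Kale, S. Kumar. Adaptive methods for nonconvex optimization. NeurIPS, 2018.

# Appendix

## A Lower bounds for adaptive servers

We prove Theorems 3.1 and 3.2 together, and call their instances *general* and *convex*. In the convex instance we set $p=1/4$.

### A.1 Notation and definitions

**Rescaling.** We construct losses $f$ with $\Lambda$-Lipschitz gradients for step size $1$, and put
$$
F(w)=\frac{L\Delta^2}{\Lambda}f(w/\Delta).
$$
Then $F$ is $L$-smooth and $\nabla F(w)=(L\Delta/\Lambda)\nabla f(w/\Delta)$. Training $F$ is equivalent to training $f$ with client rate $\eta_cL/\Lambda$, stabilizer $\Lambda\tau/(L\Delta)$ and adaptive server rates $\eta_t/\Delta$. The FedAvg rate $\eta_s$ is unchanged. From Lemma A.2 on, weights, gradients and learning rates are the rescaled ones, while $\rho$ keeps its original value.

**Parameters.** Let
$$
B=10^5/p,\qquad\theta_0=\frac1{100B},\qquad\gamma=\frac1{2B},\qquad\bar\rho=120\kappa^2\Lambda\rho ,
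$$
where $\Lambda\ge B$ is the constant of Lemma A.2, which depends only on $p$. Choose
$$
\begin{aligned}
\text{general:}&\quad n=\big\lfloor\min\{D/10,\ \theta_04^b/144\}\big\rfloor, &X&=\sqrt{n/\theta_0},\\
\text{convex:}&\quad n=\big\lfloor\min\{D/10,\ \bar\rho\,2^b/12\}\big\rfloor, &X&=n/\bar\rho .
\end{aligned}
$$
In both instances put
$$
A=X/\bar\rho,\qquad\theta=n/X^2,\qquad\mu=1/(\theta A),\qquad G=X/\mu .
$$
Then $\theta=\theta_0$ in the general instance and $\mu=1$ in the convex one. In both,
$$
X\le2^b/12,\qquad G^2/n=\theta A^2=n/\bar\rho^{\,2}.\tag{2}
$$
The last quantity is within constant factors of $M$, respectively $M_{\rm cvx}$. By taking $C$ large we therefore ensure
$$
n\ge1,\qquad A\ge\frac{100B\kappa}{(1-\beta_1)^2},\qquad\frac1X\le\frac1A\le\theta\le\theta_0,\qquad\mu\le1 .\tag{3}
$$

**Fixed functions.** Let $\psi(z)=\sin(2\pi z)/(2\pi)$, so that $\psi=0$ and $\psi'=1$ on the integers. Fix smooth compactly supported functions $\chi,\ell,\phi$ such that:

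- $\chi$ is supported in $[-\frac18,\frac18]$ and $\chi(0)=1$;
- $\ell(a)=a$ on $[-1,2]$;
- $\phi=1$ on $[-3,3]^2\times[-20,20]^2$.

For $\xi,\zeta\in\mathbb R^2$ define
$$
V(\xi)=(\|\xi\|^2-1)\,\xi+\tfrac12(-\xi_2,\xi_1),\qquad h(\xi,\zeta)=\zeta+\mu\xi-V(\xi).
$$

**One block.** A block has coordinates $x\in\mathbb R^2$, $z_1,\dots,z_n\in\mathbb R^2$ and $a_1,\dots,a_n\in\mathbb R$. Write
$$
\xi=x/X,\qquad\zeta_i=z_i/A,\qquad\bar\zeta=\frac1n\sum_i\zeta_i,\qquad Z=\frac1X\sum_iz_i=G\bar\zeta .
$$
The ripple is
$$
P=\frac{1000}p\sum_{i=1}^n\chi(a_i)\,\phi(\xi,\zeta_i)\sum_{j=1}^2\psi(z_{ij})\,h_j(\xi,\zeta_i).
$$
The block losses are
$$
\begin{aligned}
\text{general, all clients:}&\quad\tfrac12\|x\|^2+\langle x,Z\rangle+\sum_{i,j}(|z_{ij}|-20A)_+^2+P,\\
\text{convex, clients }\pm:&\quad\tfrac12\|x+Z\|^2\pm\Big(P+\sum_i\ell(a_i)\Big).
\end{aligned}
$$
Each block starts at $\xi=(1,0)$ and $\zeta_i=-\mu\xi$. We start at $a_i=3/8$ in the general instance and at $a_i=1/2$ in the convex one.

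**The full loss.** Sum $\lfloor D/(10n)\rfloor\ge D/(20n)$ blocks on disjoint coordinates. A block has $3n+2\le5n$ coordinates, so at least $D/2$ coordinates remain. Call them $o$, add $\frac12\|o\|^2$ to every client loss, and start them at $o=X\mathbf 1$. They keep the gradient large during the first rounds. Write $\omega=o/X$, and let $f$ be the mean client loss. In the convex instance, $f$ is a convex quadratic.

**Working region.** Let $|w-w'|_*$ be the largest difference between $w$ and $w'$ in any of the normalized coordinates $\xi,\zeta_i,\omega$. Let $\mathcal R$ be the region in which
$$
\|\xi\|_\infty\le3,\qquad\|\zeta_i\|_\infty\le20,\qquad\|\omega\|_\infty\le3
$$
for all blocks and all $i$. The $a_i$ will stay in $[0,1]$. In $\mathcal R$, all coordinates then have magnitude at most $3X\le2^b/4$, so no quantizer of width at least $b$ clips them. Assumption 3 thus holds if the local iterates stay in $\mathcal R$.

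### A.2 Auxiliary lemmata

**Lemma A.1.** *Let $\beta_1^2<\beta_2<1$. Adam, AMSGrad and Yogi, with initial accumulator in $[0,\tau^2]$ and with or without bias correction, satisfy (1) with $\kappa$ depending only on $\beta_1,\beta_2$. Sign descent with momentum satisfies (1) with $\kappa=1$.*

*Proof.* Fix a coordinate and let $\tilde v_t$ be the uncorrected accumulator. Adam uses $\tilde v_t=\beta_2\tilde v_{t-1}+(1-\beta_2)g_t^2$, and AMSGrad uses the running maximum of this sequence. Yogi uses $\tilde v_t=\tilde v_{t-1}-(1-\beta_2)g_t^2\operatorname{sign}(\tilde v_{t-1}-g_t^2)$. All three satisfy
$$
\tilde v_t\ge\beta_2\tilde v_{t-1},\qquad\tilde v_t\ge\min\{\beta_2,1-\beta_2\}\,g_t^2,\qquad\tilde v_t\le\tau^2+2\max_{r\le t}g_r^2 .
$$
The first two inequalities give $|g_r|=O(\beta_2^{-(t-r)/2}\sqrt{\tilde v_t})$. Since $\alpha^{(1)}_{t,r}\le\beta_1^{t-r}$ and $\beta_1<\sqrt{\beta_2}$, we get $|m_t|=O(\sqrt{\tilde v_t})$. The third inequality gives the upper bound in (1). Bias corrections change the denominator by bounded factors.

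For sign descent, take $d=|m|$ if $m\ne0$ and $d=\tau$ otherwise. ∎

**Lemma A.2.** *There is $\Lambda\ge B$, depending only on $p$, such that all client losses have $\Lambda$-Lipschitz gradients whenever $A\ge1$, $\mu\le1$ and $\theta\le\frac12$. Their dissimilarity is bounded, and $f$ attains its minimum.*

*Proof.* The blocks use disjoint coordinates, so it suffices to treat one. The map $(z_i)\mapsto Z$ has norm $\sqrt\theta\le1$. Hence every term other than $P$ has an absolutely bounded smoothness constant.

The $i$-th summand of $P$, as a function of $(\xi,z_i,a_i)$, has its value and first two derivatives bounded by $O(1/p)$. This bound is uniform in $A\ge1$ and $\mu\le1$. The second derivative of $P$ in a direction $(\dot x,\dot z,\dot a)$ therefore has magnitude at most
$$
O(1/p)\sum_i\big(\|\dot x\|^2/X^2+\|\dot z_i\|^2+\dot a_i^2\big)\le O(1/p)\,\|(\dot x,\dot z,\dot a)\|^2,
$$
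because $n\le X^2$. The gradients of $P$ and $\ell$ are bounded, which bounds the dissimilarity.

The convex instance is minimized at $0$. In the general instance,
$$
\tfrac12\|x\|^2+\langle x,Z\rangle\ge\tfrac14\|x\|^2-\theta\sum_i\|z_i\|^2 .
$$
Together with the penalty on the $z_{ij}$, this makes $f$ coercive in $(x,z,o)$, uniformly in $a$. Since $f$ depends on $a_i$ only through $\chi(a_i)$, the minimum is attained. ∎

**Lemma A.3.** *The field $V$ has the following properties.*

*(a) $\|V(\xi)\|\ge\|\xi\|/2$ everywhere, and $\|V\|_\infty\le15$ on $[-2,2]^2$.*

*(b) If $|\xi_j|\ge\frac32$, then $\operatorname{sign}(\xi_j)V_j(\xi)\ge1$.*

*(c) If $\frac14\le|\xi_j|=\|\xi\|_\infty\le\frac13$, then $\operatorname{sign}(\xi_j)V_j(\xi)\le-\frac1{15}$.*

*(d) On $[-3,3]^2\times[-20,20]^2$ we have $\|h\|_\infty\le76$, and $h$ is $60$-Lipschitz in the sup norm.*

*Proof.* The two summands of $V$ are orthogonal, and on $[-2,2]^2$ each component is at most $7\cdot2+1$ in magnitude. This gives (a).

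For (b), let $k$ be the other index. The expression is at least $\frac32(\frac54+\xi_k^2)-\frac12|\xi_k|\ge1$.

In (c), it is at most $(\frac29-1+\frac12)|\xi_j|\le-\frac5{72}$.

For (d), on $[-3,3]^2$ we have $|V_j|\le52.5$, $|\partial_jV_j|\le35$ and $|\partial_kV_j|\le18.5$. ∎

Put $\lambda=0$ in the general instance and $\lambda=1$ in the convex one. For $q\in\mathcal R$ and a number $\iota$, let $\Phi(q,\iota)$ have components
$$
\Phi_x=G(\bar\zeta+\mu\xi),\qquad\Phi_{z_i}=\xi+\lambda\bar\zeta+\frac{1000}p\,\iota\,h(\xi,\zeta_i),\qquad\Phi_o=o,\qquad\Phi_a=0 .\tag{4}
$$
On $\mathcal R$ we have $\|\xi+\lambda\bar\zeta\|_\infty\le23$. For $|\iota|\le1$, Lemma A.3(d) gives $\|\Phi_{z_i}\|_\infty\le B$.

**Lemma A.4.** *Suppose that a round starts at $w_t\in\mathcal R$ with all $a_i$ at their initial values. In the convex instance, suppose also that $\eta_cK\le\frac14$.*

*(a) As long as the local iterates and queries lie in $\mathcal R$, the gradient at a query $q$ agrees with $\Phi(q,\iota)$ in the coordinates $x,z,o$, for some $\iota\in\{-1,0,1\}$.*

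*(b) If this holds throughout the round, then $g_t$ is the average of $\Phi(q,\iota_q)$ over the $SK$ queries, for some $\iota_q\in\{0,1\}$ with mean at least $p$.*

*(c) $\nabla f(w_t)=\Phi(w_t,0)$.*

*Proof.* On $\mathcal R$, the terms other than $P$ and $\ell$ have gradient $\Phi(\cdot,0)$. Where all $z_{ij}$ are integers and all $a_i=0$, the gradient of $P$ is $\frac{1000}ph(\xi,\zeta_i)$ in $z_i$ and zero elsewhere. Where all $a_i\ge\frac18$, the gradient of $P$ is zero. This proves (c), since $P$ and $\ell$ cancel from $f$ in the convex instance.

*General instance.* A client of width $b$ rounds $\frac38$ to $0$, so $\iota=1$. A client of larger width has step size below $\frac12$ and rounds $\frac38$ to a value above $\frac18$, so $\iota=0$. No client changes the $a_i$.

*Convex instance.* At step $k=0$ both clients query the same point. Their ripple terms cancel in $g_t$, and we record $\iota_q=0$ for both. At every step, the derivative in $a_i$ is $+1$ for client $+$ and $-1$ for client $-$, so these also cancel. For $k\ge1$, client $+$ has $a_i\in[\frac14,\frac12)$, which gives $\iota=1$. Client $-$ has $a_i\in(\frac12,\frac34]$, which gives $\iota=0$. The mean of $\iota_q$ is $(K-1)/(2K)\ge\frac14$. ∎

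In particular, as long as (b) applies in every round, the server never changes the $a_i$.

### A.3 Proof of part (i) of Theorems 3.1 and 3.2

Here $\eta_t\le1$. By (1), each coordinate moves by at most $\kappa\eta_t$ in round $t$. By (3),
$$
|w_{t+1}-w_t|_*\le\kappa/A\le10^{-7}.\tag{5}
$$
Define
$$
E_t=\sum_{r<t}\eta_r,\qquad E_*=\kappa\Lambda\rho A=\frac X{120\kappa},\qquad\delta_t=\max\Big\{\frac1{20},\ \frac12-\frac{E_t}{2E_*}\Big\}.
$$
We prove by induction that, at $w_t$, for every block and every $i$,
$$
\tfrac14\le\|\xi\|_\infty\le2,\qquad\|h(\xi,\zeta_i)\|_\infty\le\delta_t,\qquad\|\omega\|_\infty\le2 .\tag{6}
$$
This holds for $t=1$, where $h=(0,-\frac12)$. Assume it up to round $t$. By Lemma A.3(a), it implies $\|\zeta_i\|_\infty\le18$.

**Queries stay near the server iterate.** While the queries lie in $\mathcal R$, a local step has $|\cdot|_*$-length at most
$$
\eta_c\max\{23/\mu,\ B/A,\ 3\}=23\eta_c/\mu .
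$$
In the general instance, $1/\mu\le\sqrt\theta A\le\sqrt M$ by (2). In the convex instance, $1/\mu=1$. Taking $c\le\gamma/46$, the first $K-1$ local steps thus have total length at most $\gamma/2$. Rounding adds at most $1/(2A)\le\gamma/2$.

By induction on the local step, all local iterates that are quantized in a round $r\le t$, and all queries of that round, lie within $\gamma$ of $w_r$. They are therefore in $\mathcal R$, and Lemma A.4 applies.

**The momentum.** It follows that $m_t$ is a weighted average of vectors $\Phi(q,\iota_q)$, and the weighted mean $\pi_t$ of the $\iota_q$ is at least $p$. By (3) and (5), the weighted mean of $|q-w_t|_*$ is at most
$$
\gamma+\frac\kappa A\sum_{k\ge0}k\beta_1^k\le2\gamma .
$$
Using (4) and Lemma A.3(d), with all normalized coordinates evaluated at $w_t$, we obtain
$$
\Big\|m_{t,z_i}-\frac{1000\pi_t}p\,h(\xi,\zeta_i)\Big\|_\infty\le23+\frac{1000}p\cdot60\cdot2\gamma\le24,\tag{7}
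$$
$$
\|m_{t,x}/G-V(\xi)\|_\infty\le\delta_t+4\gamma,\qquad\|m_{t,o}/X-\omega\|_\infty\le2\gamma .\tag{8}
$$
The first bound in (8) uses $\bar\zeta+\mu\xi-V(\xi)=\frac1n\sum_ih(\xi,\zeta_i)$.

**Bounding $h$.** Fix a component $h_{ij}=h_j(\xi,\zeta_i)$. By (5) and Lemma A.3(d), it changes by less than $\frac1{40}$ in one round. If $|h_{ij}|<\frac1{40}$, its next magnitude is at most $\frac1{20}\le\delta_{t+1}$.

Otherwise $h_{ij}$ keeps its sign. By (7), the momentum of $z_{ij}$ has that same sign and magnitude at least $25-24=1$. By (1), its denominator is at most
$$
\kappa\big(\Lambda(\rho-1)+B\big)\le\kappa\Lambda\rho .
$$
So $\zeta_{ij}$ moves against the sign of $h_{ij}$ by at least $\eta_t/E_*$. The motion of $\xi$ changes $h_{ij}$ by at most $60\kappa\eta_t/X=\eta_t/(2E_*)$. The next magnitude is therefore at most $\delta_t-\eta_t/(2E_*)\le\delta_{t+1}$.

**Bounding $\xi$.** If $E_t\le E_*$, the next value of $\xi$ is within $\kappa(E_*+1)/X\le\frac1{60}$ of $(1,0)$ in the sup norm.

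If $E_t>E_*$, then $\delta_t=\frac1{20}$ and $\delta_t+4\gamma<\frac1{15}$. By (8) and Lemma A.3(b), every coordinate with $|\xi_j|\ge\frac32$ moves towards zero. By (8) and Lemma A.3(c), if $\|\xi\|_\infty\le\frac13$, a largest coordinate moves away from zero. In the remaining cases, (5) shows that the step is too short to violate $\frac14\le\|\xi\|_\infty\le2$.

**Bounding $\omega$.** By (8), every coordinate with $|\omega_j|\ge1$ moves towards zero. Together with (5), this preserves $\|\omega\|_\infty\le2$ and completes the induction. In particular, Assumption 3 holds.

**The gradient norm.** We use Lemma A.4(c). If $E_t\le E_*$, all coordinates of $o$ are at least $X/2$, so
$$
\|\nabla f(w_t)\|^2\ge DX^2/8\ge Dn/8 .
$$
If $E_t>E_*$, then (6) and Lemma A.3(a) give, in every block,
$$
\|\nabla_xf(w_t)\|\ge G\Big(\frac18-\frac{\sqrt2}{20}\Big)\ge\frac G{20}.
$$
There are at least $D/(20n)$ blocks. By (2), in both cases
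$$
\|\nabla f(w_t)\|^2\ge\frac D{8000}\cdot\frac n{\bar\rho^{\,2}} .
$$
Multiplying by $(L\Delta/\Lambda)^2$ proves part (i). ∎

### A.4 Proof of part (ii) of Theorems 3.1 and 3.2

After rescaling, $\eta_cK\le1/(10B)$, and $w_{t+1}=w_t-\eta g_t$ with $0<\eta\le1/(8B)$. By symmetry, the vectors $z_i$ of a block coincide at every iterate and every query. Put $y=-\theta z_1=-\zeta_1/\mu$. Then
$$
\Phi_x=X(\xi-y),\qquad h=\mu(\xi-y)-V(\xi).
$$
Let $\nu_t=\|\xi_t-y_t\|_\infty$. We prove by induction that
$$
\nu_t\le2B\theta\le\tfrac1{50},\qquad\|y_t\|_\infty\le2,\qquad\|o_t\|_\infty\le X .\tag{9}
$$
This holds for $t=1$, where $\xi=y=(1,0)$.

**Queries.** Assume (9) in round $t$. We claim that every local iterate and query of the round, written with primes, satisfies
$$
\|y'-y_t\|_\infty\le\theta,\qquad\|\xi'-\xi_t\|_\infty\le\frac{\nu_t}4+\theta,\qquad|o'_j-o_{t,j}|\le\frac{|o_{t,j}|}4+1 .\tag{10}
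$$
Points that satisfy (10) lie in $\mathcal R$. If all earlier queries of a client satisfy (10), Lemma A.4(a) bounds the three deviations at the next one by
$$
\theta\Big(\frac1{10}+\frac12\Big),\qquad\frac1{10}\Big(\frac54\nu_t+2\theta\Big)+\frac1{2X},\qquad\frac1{10}\Big(\frac54|o_{t,j}|+1\Big)+\frac12 .
$$
In each expression the last term accounts for rounding. Since $1/X\le\theta$, the claim follows.

**The server step.** The server subtracts $\eta$ times the mean of $\xi'-y'$ from $\xi$, and adds $\eta\theta g_{t,z_1}$ to $y$. By (10),
$$
\nu_{t+1}\le(1-\eta)\nu_t+\eta\Big(\frac{\nu_t}4+2\theta\Big)+\eta\theta B\le2B\theta .
$$
Suppose that $y_{t,j}\ge\frac74$. Every query then has $\xi'_j\ge\frac32$, and so $h_j\le-\frac12$ by Lemma A.3(b). Lemma A.4(b) shows that the $j$-th component of $g_{t,z_1}$ is at most $23-500<0$. Hence $y_j$ decreases. The case $y_{t,j}\le-\frac74$ is symmetric. Since each coordinate of $y$ moves by at most $\eta\theta B<\frac14$, we get $\|y_{t+1}\|_\infty\le2$. Finally,
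$$
|o_{t+1,j}|\le\big(1-\tfrac34\eta\big)|o_{t,j}|+\eta .
$$
This completes the induction and verifies Assumption 3. It also gives $\limsup_t|o_{t,j}|\le\frac43$.

**The gradient norm.** By Lemma A.4(c) and (9), each block contributes at most
$$
2X^2(2B\theta)^2+2\cdot23^2n=(8B^2\theta+1058)\,n\le B^2n
$$
to $\|\nabla f(w_t)\|^2$. Thus $\limsup_t\|\nabla f(w_t)\|^2\le B^2D\le\Lambda^2D$. Multiplying by $(L\Delta/\Lambda)^2$ proves part (ii). ∎

## B Convergence analysis for FedAdam

### B.1 Notation and definitions

We return to the original units. Constants $C$ depend only on $\beta_1,\beta_2$. Write
$$
\nabla_t=\nabla F(w_t),\qquad u_t=\frac{m_t}{\tau+\sqrt{v_t}},\qquad\mathbb A[Y]=\frac1T\sum_{t=1}^T\mathbb E\,Y_t .
$$
Lemma A.1 gives $\|u_t\|_\infty\le\kappa\le C$. Define $e_t\in\mathbb R_{\ge0}^D$ by
$$
e_{t,j}^2=\sum_{r\le t}\big(\alpha^{(1)}_{t,r}+\alpha^{(2)}_{t,r}\big)(g_{r,j}-\nabla_{t,j})^2 .
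$$
The inequalities of Jensen and Minkowski give
$$
|m_{t,j}-\nabla_{t,j}|\le e_{t,j},\qquad\big|\sqrt{v_{t,j}}-|\nabla_{t,j}|\big|\le e_{t,j}.\tag{11}
$$
Call coordinate $j$ *reliable* in round $t$ if $|\nabla_{t,j}|\ge2e_{t,j}$, and put
$$
H_t=\sum_{j\text{ reliable}}\frac{\nabla_{t,j}^2}{\tau+|\nabla_{t,j}|}.
$$
We will use $N\le D$ and $\tau\sqrt N\le\varepsilon$ throughout.

### B.2 Auxiliary lemmata

**Lemma B.1.** *For every $t$, $\mathbb E\|e_t\|^2\le C\varepsilon^2$.*

*Proof.* The error $g_r-\nabla_r$ is the sum of sampling noise, rounding error and client drift. The $SK$ sampling errors are uncorrelated. All queries lie in $\mathcal I$, so each local gradient has second moment at most $\Gamma^2$. Hence
$$
\big(\mathbb E\|g_r-\nabla_r\|^2\big)^{1/2}\le\frac{\sigma_l}{\sqrt{SK}}+\frac{L\sqrt D\Delta}2+L\eta_c(K-1)\Gamma\le2\varepsilon .
$$
Also $\|\nabla_r-\nabla_t\|\le L\kappa\eta_s\sqrt D\,(t-r)\le\kappa\varepsilon(t-r)$. Therefore
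$$
\mathbb E\|e_t\|^2\le\varepsilon^2\sum_{k\ge0}(\beta_1^k+\beta_2^k)(2+\kappa k)^2\le C\varepsilon^2 .\qquad∎
$$

**Lemma B.2.** *We have $\mathbb A[H]\le C\varepsilon\sqrt N$ and $\mathbb A[\|u\|^2]\le CN$. Moreover, there is a decomposition $\nabla_t=\nabla'_t+\nabla''_t$ with*
$$
\mathbb A[\|\nabla'\|^2]\le C\varepsilon^2,\qquad\mathbb A[\|\nabla''\|_1]\le C\varepsilon\sqrt N .
$$

*Proof.* By (11), a reliable coordinate satisfies
$$
\nabla_{t,j}u_{t,j}\ge\frac13\cdot\frac{\nabla_{t,j}^2}{\tau+|\nabla_{t,j}|},\qquad|u_{t,j}|\le\frac{3|\nabla_{t,j}|}{\tau+|\nabla_{t,j}|}.
$$
An unreliable coordinate satisfies $|\nabla_{t,j}|\le2e_{t,j}$ and $|u_{t,j}|\le\min\{\kappa,3e_{t,j}/\tau\}$. Summing over coordinates gives
$$
\langle\nabla_t,u_t\rangle\ge\frac{H_t}3-\min\Big\{2\kappa\sqrt D\|e_t\|,\frac{6\|e_t\|^2}\tau\Big\},\qquad\|u_t\|^2\le\frac{9H_t}\tau+\frac{9\|e_t\|^2}{\tau^2}.\tag{12}
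$$
By Lemma B.1, the minimum has expectation at most $C\varepsilon\sqrt N$. Smoothness and a telescoping sum give
$$
\mathbb A[\langle\nabla,u\rangle]\le\frac{F(w_1)-\inf F}{\eta_sT}+\frac{L\eta_s\kappa^2D}2\le C\varepsilon\sqrt N .
$$
This proves the bound on $\mathbb A[H]$. The second inequality in (12) now gives $\mathbb A[\|u\|^2]\le C\varepsilon^2/\tau^2$. Since also $\|u_t\|^2\le\kappa^2D$, the bound on $u$ follows.

Let $\nabla''_t$ be the restriction of $\nabla_t$ to the reliable coordinates with $|\nabla_{t,j}|>\tau$. Then $\|\nabla''_t\|_1\le2H_t$ and $\|\nabla'_t\|^2\le4\|e_t\|^2+2\tau H_t$. Averaging proves the last two bounds. ∎

The next lemma uses the finite range. A coordinate whose gradient is large and nearly constant would soon leave $\mathcal I$, so a large gradient must vary.

A *window* is a set of $n_0=\lceil4W/\eta_s\rceil$ consecutive rounds. The hypotheses of the theorem give $4W\le n_0\eta_s\le5W$ and $n_0\le T$. An overline denotes the average over a window.

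**Lemma B.3.** *In every window,*
$$
\overline{\|\nabla\|^2}\le C\Big(\overline{\|e\|^2}+\tau^2\,\overline{\|u\|^2}+\overline{\|\nabla-\overline\nabla\|^2}\Big).
$$

*Proof.* Fix a coordinate $j$ with $a=\overline\nabla_j\ne0$. By symmetry, assume $a>0$. Call round $t$ *good* if $e_{t,j}$, $\tau|u_{t,j}|$ and $|\nabla_{t,j}-a|$ are all at most $a/8$.

In a good round, (11) gives $m_{t,j}\ge3a/4$ and $\sqrt{v_{t,j}}\le5a/4$. Thus
$$
u_{t,j}\sqrt{v_{t,j}}=m_{t,j}-\tau u_{t,j}\ge5a/8,
$$
and so $u_{t,j}\ge\frac12$.

By Assumption 3, the coordinate has net displacement at most $W$ over the window, so $\overline u_j\le\frac14$. If a fraction $\varphi$ of the rounds is not good, then $(1-\varphi)/2-\kappa\varphi\le\frac14$. Hence $\varphi\ge1/(4\kappa+2)$, and
$$
a^2\le64(4\kappa+2)\;\overline{e_j^2+\tau^2u_j^2+(\nabla_j-a)^2}.
$$
Sum over $j$ and use $\overline{\|\nabla\|^2}=\|\overline\nabla\|^2+\overline{\|\nabla-\overline\nabla\|^2}$. ∎

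### B.3 Proof of Theorem 3.3

We establish the three terms of the minimum separately.

**The term $N\varepsilon^2$.** Lemma B.2 gives
$$
\mathbb A[\|\nabla\|]\le\mathbb A[\|\nabla'\|^2]^{1/2}+\mathbb A[\|\nabla''\|_1]\le C\varepsilon(1+\sqrt N).
$$

**The term $NL^2W^2$.** In a window, let $U_j=\overline{|u_j|}$. Then $\|U\|_\infty\le\kappa$ and $\|U\|^2\le\overline{\|u\|^2}$. For rounds $t,r$ in the window,
$$
|w_{t,j}-w_{r,j}|\le n_0\eta_sU_j\le5WU_j .\tag{13}
$$
By smoothness, $\overline{\|\nabla-\overline\nabla\|^2}\le25L^2W^2\,\overline{\|u\|^2}$.

Cover $\{1,\dots,T\}$ by windows contained in it, using each round at most twice. Sum Lemma B.3 over these windows and apply Lemmas B.1 and B.2. This gives
$$
\mathbb A[\|\nabla\|^2]\le C(\varepsilon^2+\tau^2N+L^2W^2N)\le C(\varepsilon^2+NL^2W^2).
$$

**The term $LW\varepsilon\sqrt N$.** A convex $L$-smooth function satisfies
$$
\|\nabla_t-\nabla_r\|^2\le L\langle\nabla_t-\nabla_r,w_t-w_r\rangle
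$$
by [15, Theorem 2.1.5]. Average this inequality over $t,r$ in a window, and use (13) and the decomposition of Lemma B.2:
$$
\overline{\|\nabla-\overline\nabla\|^2}\le L\,\overline{\langle\nabla,w-\overline w\rangle}\le5LW\Big(\big(\overline{\|\nabla'\|^2}\big)^{1/2}\big(\overline{\|u\|^2}\big)^{1/2}+\kappa\,\overline{\|\nabla''\|_1}\Big).
$$
Insert this into Lemma B.3 and sum over the same cover. The Cauchy–Schwarz inequality and Lemmas B.1 and B.2 give
$$
\mathbb A[\|\nabla\|^2]\le C\big(\varepsilon^2+LW\varepsilon\sqrt N\big).
$$

Since $\mathbb A[\|\nabla\|]^2\le\mathbb A[\|\nabla\|^2]$, the three bounds prove the theorem. ∎
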